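# Hiding in a Counted Room: Minimax Head Counts Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Girgis, Data and Diggavi motivate their model of hidden identities with students who report how many people are in their classroom without revealing which classroom it is. In this example a student who moves changes what her classmates report, so protecting her own message does not hide her location. We ask how accurately the head counts can be learned when the whole transcript must be $(\epsilon,\delta)$-differentially private as well. For $n$ users and $d$ rooms, each holding at least a fraction $\gamma$ of the users, we find the minimax squared error up to absolute constants, provided the rooms are large enough to be detected. With one round and private coins it is $\frac{d}{\epsilon^2}\min\{n,\frac{\log(1/\delta)}{\gamma}\}$. Public coins add the term $\frac1{\gamma^4\epsilon^2}$ to this minimum, and no amount of interaction helps further. The method also gives the optimal error for clique size under non-interactive local node privacy.**

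## I. Introduction

Local differential privacy (LDP) [2], [3] limits what a user's messages reveal about her own input. Girgis, Data and Diggavi [1] apply it to a list $\boldsymbol\theta=(\theta_1,\dots,\theta_d)$. User $i$ sees one entry $\theta_{a_i}$, and a server must estimate the list without learning the index $a_i$. In their running example, $a_i$ is a student's classroom and $\theta_j$ is the number of students in room $j$.

This example has a feature that the formal model leaves out: the list is a function of the secrets. The privacy definition in [1] changes $a_i$ while holding $\boldsymbol\theta$ fixed, whereas a real move changes the input of everyone in two rooms. The difference matters. When the rooms are large, an LDP heavy-hitter protocol [4] applied to the pairs $(a_i,\theta_{a_i})$ recovers all counts exactly. Anyone who knows where the other students are can then locate the last one.

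We therefore ask: *if the whole transcript must hide each student's room, how much does it help that the students know their head counts?*

**Our contributions.** Write $L=\log(1/\delta)$. Ignoring the counts gives squared error $O(dn/\epsilon^2)$.

- For the one-round, private-coin protocols of [1], knowing the counts does not improve this rate when $\delta=0$. When $\delta>0$, the optimal rate replaces $n$ by $\min\{n,L/\gamma\}$.
- With public coins, error $O(d/(\gamma\epsilon)^4)$ is possible even when $\delta=0$.
- The best of these three rates is optimal among all protocols, with any number of rounds. No logarithmic factor is lost.
- Under non-interactive local node privacy, the optimal squared error for the size of a large clique is $\Theta(\min\{L/\epsilon^2,1/\epsilon^4\})$.

**Related work:** For head counts, the Laplace scheme of [1] has the risk bound $O(dn/(\gamma\epsilon)^2)$. Hidden group membership is also studied in [9], where one user's group does not affect another's input. Privacy of all reports together, for overlapping inputs, appears in [6].

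The closest work is that of Raskhodnikova, Smith, Wagaman and Zavyalov [5] on local node privacy for graphs. They estimate the size of one clique of $\Omega(n)$ nodes with additive error $O(\sqrt L/\epsilon)$, against a lower bound of $\Omega(1/\epsilon)$. For $\delta=0$ and one round, they prove a lower bound of $\Omega(1/\epsilon^2)$ by bounding the $\ell_1$ norm of the users' privacy losses. This separates pure from approximate privacy, in contrast with ordinary LDP [7]. Their interactive lower bounds, for edge counts and densities, cover a constant number of rounds.

Our algorithms use their ideas of rounding a count at random and averaging around the heaviest grid point. Our main addition is the lower bounds, which capture the dependence on $\delta$ and on room size for any number of rounds. Other borrowed tools are credited where they are used.

**Paper organization.** Section II defines the problem. Section III gives the results and algorithms, and Section IV proves them.

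## II. Problem Formulation

An assignment $\mathbf a\in[d]^n$ places $n\ge d$ users in $d$ rooms. Let $\theta_j=|\{i:a_i=j\}|$ and $\alpha_j=\theta_j/n$. The input of user $i$ is $(a_i,\theta_{a_i})$.

### A. Private Mechanisms

In a *private-coin* protocol, each user independently sends one message with law $Q_i(\cdot|a_i,\theta_{a_i})$. In a *public-coin* protocol, the $Q_i$ may also depend on public randomness. An *interactive* protocol runs for any finite number of rounds. The public coins and earlier messages determine the next speaker and her mechanism, and users may speak repeatedly [8].

The transcript $t$ consists of the public coins and all messages. We use discrete notation; in general, probabilities are replaced by densities. On inputs $x_1,\dots,x_n$, the probability of $t$ is
$$q_0(t)\prod_{i=1}^n q_i(t|x_i),\tag{1}$$
where $q_i$ is the product of the conditional probabilities of user $i$'s messages. This is a probability distribution even if the inputs do not come from an assignment. Let $P_{\mathbf a}$ be the law of $t$ under $\mathbf a$.

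Call two laws $(\epsilon,\delta)$-*close* if $\mu(A)\le e^\epsilon\nu(A)+\delta$ and $\nu(A)\le e^\epsilon\mu(A)+\delta$ for every event $A$.

**Definition 1.** A protocol is $(\epsilon,\delta)$-*private* if:

1. $q_i(t|j,\theta_j)\le e^\epsilon q_i(t|j',\theta_{j'})$ for all $i$ and $t$, every count vector $\boldsymbol\theta$, and all occupied rooms $j,j'$;
2. $P_{\mathbf a}$ and $P_{\mathbf a'}$ are $(\epsilon,\delta)$-close whenever $\mathbf a$ and $\mathbf a'$ differ in one coordinate.

The first condition is the LDP constraint of [1]. The second is the added requirement.

### B. Minimax Risk

For each of the three classes of protocols, define
$$r=\inf\ \sup_{\mathbf a:\ \min_j\alpha_j\ge\gamma}\ \mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2 .$$
The infimum is over $(\epsilon,\delta)$-private protocols in the class and over estimators. We denote the three risks by $r^{\rm priv}\ge r^{\rm pub}\ge r^{\rm int}$, and set $L=\infty$ when $\delta=0$.

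**Assumption 1.** We have $d\ge3$, $0<\epsilon\le1$ and $0\le\delta\le n^{-3}$. For a sufficiently large absolute constant $C_0$,
$$d\gamma\le 1/C_0,\qquad n\gamma^2\epsilon^2\ge C_0\log n .$$

**Remark 1.** The last condition is, up to a logarithm, the requirement in [1] that each entry be seen by $\omega(\sqrt n)$ users. Some slack in $d\gamma$ is needed, since $d\gamma=1$ determines the counts. The case $d=2$ is degenerate, because a single user knows $\theta_1$ and can release it with Laplace noise.

Below, $c$ and $C$ are positive absolute constants that may change from line to line and do not depend on $C_0$. Assumption 1 makes $\gamma$ small, $n$ large and $1/\epsilon\le\sqrt n$.

## III. Main Results

Both algorithms use the following subroutine. It applies the mechanism FREQ-EST of [1], without truncation, to a randomly rounded count.

> **ROUND$(G,g)$.** Inputs: a set $G$ of users and an integer grid $0=g_0<g_1<\cdots$, ending at its first point $\ge n$.
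> 1. Each $i\in G$ rounds $\theta_{a_i}$ to one of the two surrounding grid points, at random and without bias. Call the result $g_{b_i}$.
> 2. She forms a binary table with a single 1, at $(a_i,b_i)$. She flips each entry independently with probability $p=1/(e^{\epsilon/4}+1)$ and sends the table.
> 3. The server averages the tables into $\bar Y$ and sets $T(j,b)=(\bar Y(j,b)-p)/(1-2p)$.

### A. The Minimax Risk with Private Coins

**Theorem 1.** *Under Assumption 1,*
$$r^{\rm priv}=\Theta\Big(\frac d{\epsilon^2}\min\Big\{n,\frac L\gamma\Big\}\Big).$$

> **Algorithm 1** SQUARE-EST: private coins, $\delta>0$
> 1. Run ROUND on all users with $g_b=Kb^2$, where $K=\lceil25L\rceil$.
> 2. For each room $j$, let $\hat b$ maximize $T(j,b)$.
> 3. Output $\hat\theta_j=\sum_{|b-\hat b|\le1}g_bT(j,b)\big/\sum_{|b-\hat b|\le1}T(j,b)$, clipped to $[0,n]$. Output 0 if the denominator vanishes.

Near a count $k$, the grid spacing is about $\sqrt{kL}$. This is just wide enough for $k$ reports together to conceal one arrival. The algorithm does not use $\gamma$. When $L\le\gamma n$, its squared error in room $j$ is $O(L/(\alpha_j\epsilon^2))$.

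### B. The Minimax Risk with Public Coins or Interaction

**Theorem 2.** *Under Assumption 1, both $r^{\rm pub}$ and $r^{\rm int}$ are*
$$\Theta\Big(\frac d{\epsilon^2}\min\Big\{n,\frac L\gamma,\frac1{\gamma^4\epsilon^2}\Big\}\Big).$$

> **Algorithm 2** PANEL-EST: public coins, $\delta=0$
> 1. Let $m=\lceil C/(\gamma\epsilon)^2\rceil$ with $C$ large, and $s^*=\lceil\log_2\log n\rceil$. Publicly draw disjoint uniform sets $G_s$ of $2^sm$ users, for $0\le s\le s^*$.
> 2. In parallel, run ROUND on each $G_s$ with uniform spacing $w_s=4^{s+1}m$, obtaining $T_s$.
> 3. For each room $j$, let $v_{s^*}$ be the grid point maximizing $T_{s^*}(j,\cdot)$. For $s=s^*-1,\dots,0$, let $v_s$ maximize $T_s(j,\cdot)$ among grid points within $2w_{s+1}$ of $v_{s+1}$.
> 4. Output $\hat\theta_j=\min\{v_0,n\}$.

Only a small panel speaks, so few messages change when a user moves. The panel must be random, since a fixed panel could all sit in one room. Coarse-to-fine decoding of this kind is familiar from private mean estimation [19].

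For example, take $\gamma\asymp1/d$ and $\epsilon\asymp1$. Under pure privacy, the risk is of order $dn$ with private coins and $\min\{dn,d^5\}$ with public coins. With $\delta=n^{-3}$, private coins give $d^2\log n$.

### C. Clique Size under Local Node Privacy

In the model LNDP$^\star$ of [5], each node of an $n$-node graph sends one message, which may depend on its full edge list and on public coins. The transcripts must be $(\epsilon,\delta)$-close for any two graphs that differ only in the edges at one node.

**Theorem 3.** *Let $n\ge2$, $\epsilon\le1$, $0\le\delta\le n^{-5}$ and $n\epsilon^2\ge C_0\log^2n$. On graphs consisting of a clique of size at least $n/2$ and isolated nodes, the minimax squared error of LNDP$^\star$ algorithms for the clique size is*
$$\Theta\big(\min\{L/\epsilon^2,\,1/\epsilon^4\}\big).$$

Thus the factor $\sqrt L$ in the upper bound of [5] is necessary when $L\le1/\epsilon^2$. Beyond that point, a purely private algorithm is optimal.

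## IV. Proofs

### A. Upper Bounds

FREQ-EST applied to $a_i$ alone is $(\epsilon,0)$-private and has risk $O(dn/\epsilon^2)$ [1, Theorem 3]. For the other two rates we use three properties of ROUND.

First, any change of input changes the probability of a message by a factor of at most $e^{\epsilon/2}$. This gives condition 1. It also bounds the privacy loss from a moving user's own message by $\epsilon/2$.

Second, changing a count by one, within a grid interval of width $w$, shifts mass $1/w$ in the rounding. Message probabilities then change by a factor of at most $1+(e^{\epsilon/2}-1)/w\le e^{\epsilon/w}$.

Third, let $G$ be all users or a uniform sample. Then $\mathbb ET(j,b)$ equals $\alpha_j$ times the probability that $\theta_j$ rounds to $g_b$. Hoeffding's inequality, applied to the sampling and to the messages, shows that $Z=T-\mathbb ET$ satisfies
$$\Pr(|Z(j,b)|\ge v)\le4\exp(-c|G|\epsilon^2v^2).\tag{2}$$
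At most two grid points have positive mean, and one has mean at least $\alpha_j/2$. If a window contains these points and $|Z|<\alpha_j/8$ throughout it, the maximizer in the window is one of them.

**Algorithm 1.** Suppose a move changes a room's count between $k$ and $k+1$. The relevant grid interval has width $K(2b+1)\ge\sqrt{Kg_{b+1}}\ge\sqrt{Kk}$. Each of the $k$ other occupants therefore has privacy loss bounded by $\epsilon_i=\epsilon/\sqrt{Kk}$, with mean at most $\epsilon_i^2$. Over both rooms, $\sum\epsilon_i^2\le2\epsilon^2/K$. As in advanced composition [18], Hoeffding's inequality bounds their total loss by
$$2\epsilon^2/K+2\epsilon\sqrt{L/K}\le\epsilon/2$$
with probability at least $1-\delta$. This proves condition 2.

For accuracy we may assume $L\le\gamma n$. By (2), all $|Z(j,b)|$ are below $\alpha_j/8$ except with probability $n^{-2}$. That exception contributes at most 1 to the squared error. Otherwise, unbiasedness of the rounding gives
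$$|\hat\theta_j-\theta_j|\le\frac{8}{5\alpha_j}\sum_b|g_b-\theta_j|\,|Z(j,b)|,$$
where the sum is over the four grid points around $\theta_j$. There $|g_b-\theta_j|\le C\sqrt{L\theta_j}$ and $\mathbb EZ^2\le C/(n\epsilon^2)$. Hence $\mathbb E(\hat\theta_j-\theta_j)^2\le CL/(\alpha_j\epsilon^2)$.

**Algorithm 2.** The panels use at most $4m\log n\le n$ users. For every value of the coins, the users who do not move have total loss at most $\sum_s2^sm\,\epsilon/w_s\le\epsilon/2$. So the protocol is $(\epsilon,0)$-private.

Fix a room $j$. Call level $s<s^*$ bad if $|Z|\ge\alpha_j/8$ at one of its at most 25 grid points within $3w_{s+1}$ of $\theta_j$. Call level $s^*$ bad if this happens at any grid point. By (2), these events have probabilities at most $Ce^{-3\cdot2^s}$ and $Cn^{-2}$, respectively.

If no level from $s$ upward is bad, induction gives $|v_s-\theta_j|\le w_s$. If the highest bad level is $s<s^*$, the shrinking windows keep the final error below $Cw_s$. Therefore
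$$\mathbb E(\hat\theta_j-\theta_j)^2\le w_0^2+C\sum_sw_s^2e^{-3\cdot2^s}+C\le C/(\gamma\epsilon)^4.\qquad∎$$

### B. Sums of Independent Privacy Losses

If $\mu,\nu$ are $(\epsilon,\delta)$-close, the set $\{\mu>e^{2\epsilon}\nu\}$ has mass at most $\delta/(1-e^{-\epsilon})$ under both laws. Hence, under either law,
$$\Pr\big(|\log(\nu/\mu)|>2\epsilon\big)\le4\delta/\epsilon.\tag{3}$$

The first lemma is a form of Hoffmann-Jørgensen's argument [10]. The splitting into $\ell_1$ and $\ell_2$ parts that we derive from it follows Montgomery-Smith's description of Rademacher tails [11].

**Lemma 1.** *Let $X_i$ be independent and symmetric, with $|X_i|\le s$ and $\Pr(|\sum X_i|>s)\le e^{-\lambda}$, where $\lambda\ge4$. Then $\sum_i\log\mathbb E\cosh(\lambda X_i/(4s))\le\lambda$.*

*Proof.* By Lévy's inequality, partial sums started at any index leave $[-s,s]$ with probability at most $2e^{-\lambda}$. Restart the sum at each exit, and let $J$ count the exits. Then $\Pr(J\ge x)\le(2e^{-\lambda})^x$ and $|\sum X_i|\le(2J+1)s$. Thus
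$$\prod_i\mathbb E\cosh\frac{\lambda X_i}{4s}=\mathbb Ee^{\lambda\sum X_i/(4s)}\le e^{\lambda/4}\sum_{x\ge0}(2e^{-\lambda/2})^x\le e^\lambda.\qquad∎$$

Write $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ for the Hellinger distance.

**Lemma 2.** *Let $n$ be large, $n^{-1/2}\le\epsilon\le1$ and $\delta\le n^{-3}$, and let $\Lambda\in[12,L]$ be finite. Suppose the products $\bigotimes\mu_i$ and $\bigotimes\nu_i$ have at most $n$ factors and are $(\epsilon,\delta)$-close. Then $h(\mu_i,\nu_i)\le x_i+y_i$ for nonnegative vectors with $\|x\|_1\le C\epsilon$ and $\|y\|_2\le C\epsilon/\sqrt\Lambda$.*

*Proof.* Let $\ell_i=\log(\nu_i/\mu_i)$ where this lies in $[-2\epsilon,2\epsilon]$, and $\ell_i=0$ elsewhere. Let $X_i$ be the difference of two independent copies of $\ell_i$ under $\mu_i$, and put $\sigma_i^2=\mathbb EX_i^2$. Applying (3) to the product and to each factor gives
$$\Pr\big(|\textstyle\sum X_i|>4\epsilon\big)\le8(n+1)\delta/\epsilon\le e^{-\Lambda/3}.$$
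Lemma 1 and the convexity of $\cosh\sqrt{\cdot}$ yield $\sum_i\log\cosh(\Lambda\sigma_i/(48\epsilon))\le\Lambda/3$. Now $\log\cosh v\ge c\min\{v^2,|v|\}$. So the $\sigma_i$ above $\epsilon/\Lambda$ sum to at most $C\epsilon$, and the squares of the others sum to at most $C\epsilon^2/\Lambda$.

Finally, (3) gives $|\mathbb Ee^{\ell_i}-1|\le4\delta/\epsilon$, and hence
$$h^2(\mu_i,\nu_i)\le\mathbb E(e^{\ell_i}-1)^2+8\delta/\epsilon\le C(\sigma_i^2+\delta/\epsilon).$$
The last term can be absorbed into $y$, because $n\delta\Lambda\le3n^{-2}\log n\le\epsilon^3$. ∎

### C. The Hard Instances

Put $k=\lceil2\gamma n\rceil$ and $\Lambda=\min\{L,k\}\ge\log n$. Let $d\rho^2$ be the rate in the theorem being proved, and let $\Delta=\lfloor c_*\rho\rfloor$. Here $c_*$ is a small absolute constant, fixed before $C_0$. Since $\gamma^{-1/2}\le\rho\le\sqrt n/\epsilon$, we have $1\le\Delta\le k/4$. Also
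$$\epsilon^2\Delta^2(\gamma/\Lambda+1/n)\le3c_*^2,\qquad\text{and for Theorem 2,}\quad\gamma^2\epsilon^2\Delta\le c_*.\tag{4}$$

Form $\lfloor(d-1)/2\rfloor$ pairs from the first $d-1$ rooms. By independent fair coins, give each pair the counts $(k,k)$ or $(k-\Delta,k+\Delta)$. A leftover room gets $k$ users. Room $d$ gets the rest, so its count is constant. A fixed set $B$ of at most $n/4$ users, chosen later, is always in room $d$. Subject to these constraints, the assignment is uniform.

Fix a pair. Reveal the other coins and the occupants of all rooms except this pair and room $d$. It suffices to show that the transcript laws for the two values of the remaining coin are within total variation $1/2$. Each pair then contributes at least $\Delta^2/16$ to the Bayes risk, for a total of at least $cd\rho^2$.

Rename the pair as rooms 1 and 2, and room $d$ as room 0. There remain $N\ge n/2$ users whose rooms are random, and sums over $i$ now refer to them. For $0\le r\le\Delta$, set
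$$\theta_1^r=k-r,\qquad\theta_2^r=k+r,\qquad\theta_0^r=\theta_0.$$
For $j=1,2$, let $\alpha_j^r=\theta_j^r/N\in[\gamma,9\gamma]$, and let $\alpha_0^r=1-2k/N$.

Let $P_r$ be the transcript law under a uniform assignment with these counts. Let $\tilde P_r$ be the law when each of the $N$ users independently receives input $(j,\theta_j^r)$ with probability $\alpha_j^r$. The law $\tilde P_r$ is easier to analyze, but condition 2 gives direct information only about $P_r$. Define
$$w_{ij}^r=\frac{q_i(t|j,\theta_j^r)}{q_i(t|0,\theta_0)},\qquad W_i^r=\sum_{j=0}^2\alpha_j^rw_{ij}^r.$$
By condition 1, the numbers $1,w_{i1}^r,w_{i2}^r,W_i^r$ are within a factor $e^\epsilon$ of one another. By (1),
$$\frac{\tilde P_r}{\tilde P_0}=\prod_i(1+z_i),\qquad z_i=\frac{W_i^r}{W_i^0}-1=u_{i1}+u_{i2}+\frac rN\,\frac{w_{i2}^r-w_{i1}^r}{W_i^0},\tag{5}$$
where $u_{ij}=\alpha_j^0(w_{ij}^r-w_{ij}^0)/W_i^0$. The last term in (5) is at most $C\epsilon\Delta/n$ in absolute value, and $|u_{ij}|,|z_i|\le C\gamma\epsilon$.

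We use the following elementary fact several times. If $P(\mathcal G\cap\{\log(P/P')>v\})\le\eta$ with $v\ge0$, then for every event $A$,
$$P(\mathcal G\cap A)\le e^vP'(A)+\eta,\qquad{\rm TV}(P,P')\le v+\eta+P(\mathcal G^c).\tag{6}$$

The next lemma replaces independence of the messages. It rests on the fact that the users' centered likelihood ratios form a multiplicative system, as in [12].

**Lemma 3.** *Let the inputs be independent with laws $\nu_i$. For other laws $\nu_i'$ on the inputs above, put $\zeta_i=q_i(t|\nu_i')/q_i(t|\nu_i)-1$, where $q_i(t|\nu)$ denotes the average over $\nu$. If $|\kappa\zeta_i|\le1/2$ always holds, then for $\tau>0$,*
$$\Pr\Big(\kappa\sum\zeta_i>\kappa^2\sum\zeta_i^2+\tau\Big)\le e^{-\tau}.$$

*Proof.* For each set $A$ of users, $\mathbb E\prod_{i\in A}(1+\zeta_i)$ is the total mass of the transcript law in which $A$ switches to $\nu'$. It therefore equals 1. Expanding $1+\kappa\zeta_i=(1-\kappa)+\kappa(1+\zeta_i)$ gives $\mathbb E\prod_i(1+\kappa\zeta_i)=1$. Now use $e^{v-v^2}\le1+v$ for $|v|\le1/2$, and Markov's inequality. ∎

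We compare $P_r$ with $\tilde P_r$ through a permanent. Han and Niles-Weed [16] use permanents for a related comparison.

**Lemma 4.** *For $0<\tau\le N/144$,*
$$\tilde P_r\big(\log(\tilde P_r/P_r)>C\gamma\tau\big)\le4e^{-\tau}.$$
*Consequently ${\rm TV}(P_r,\tilde P_r)\le1/10$, and $\tilde P_r(A)\le n^{1/4}P_r(A)+4n^{-2}$ for every event $A$.*

*Proof.* Drop the superscript $r$. Let $\xi_{ij}=w_{ij}/W_i-1$, and let $\bar\xi_j$ be its average over $i$. Then $|\xi_{ij}|\le2\epsilon$ and $\sum_j\alpha_j\xi_{ij}=0$. Apply Lemma 3 with $\kappa=\pm\sqrt{\tau/N}/(2\epsilon)$. Except with probability $4e^{-\tau}$,
$$|\bar\xi_1|,|\bar\xi_2|\le4\sqrt{\tau/N}\le1/3,$$
and then $|\bar\xi_0|\le C\gamma\sqrt{\tau/N}$. Work on this event.

Create $N$ seats, of which $N\alpha_j$ are in room $j$. For a seat $s$ in room $j$, put
$$M_{is}=(1+\xi_{ij})/N,\qquad D_{is}=(1+\xi_{ij}-\bar\xi_j)/N.$$
Then ${\rm per}\,M=(N!/N^N)\,P_r(t)/\tilde P_r(t)$. The rows of $M$ sum to 1, and $D$ is positive and doubly stochastic.

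By Sinkhorn's theorem [15], the positive matrix $M$ can be written as $M_{is}=f_iS_{is}f'_s$, with $f,f'>0$ and $S$ doubly stochastic. Every such $S$ has permanent at least $N!/N^N$ [13], [14]. Using $\sum D\log(S/D)\le0$, we obtain
$$\log\frac{P_r(t)}{\tilde P_r(t)}\ge\sum_i\log f_i+\sum_s\log f'_s\ge\sum D\log\frac MD\ge-\sum\frac{(D-M)^2}M.$$
The last sum is at most $eN\sum_j\alpha_j\bar\xi_j^2\le C\gamma\tau$. The two consequences follow from (6), with $\tau=5$ and $\tau=2\log n$. ∎

For both theorems, it remains to prove that ${\rm TV}(\tilde P_0,\tilde P_\Delta)\le1/4$.

### D. Lower Bound in Theorem 1

We first choose $B$. Fix a pair, one of its rooms $j$, and $r<\Delta$. For each of the $n$ users, consider the distance
$$h\big(Q_i(\cdot|j,\theta_j^r),Q_i(\cdot|j,\theta_j^{r+1})\big).$$
The $\lceil k/2\rceil$ users with the largest distances can all stay in room $j$ while another user moves from room 1 to room 2. So Lemma 2 applies to their messages.

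In particular, the smallest of their distances is at most $C\epsilon/\sqrt{k\Lambda}$. This bounds the distance of every other user. The full vector of distances is thus at most $x+y$, with $\|x\|_1\le C\epsilon$ and $\|y\|_2\le C\epsilon/\sqrt{\gamma\Lambda}$.

Sum these vectors over $r$ and $j$ to get $X$ and $Y$. Put the $k$ users with the largest $X_i$ into $B$. Doing this for every pair gives $|B|\le dk\le n/4$. Outside $B$ we have $\sum X_i^2\le\|X\|_1^2/k$. The triangle inequality then gives
$$\sum_{i\notin B}h^2\big(Q_i(\cdot|j,\theta_j^0),Q_i(\cdot|j,\theta_j^\Delta)\big)\le\frac{C\epsilon^2\Delta^2}{\gamma\Lambda}.$$

Take $r=\Delta$ in (5). Since likelihood ratios are bounded, $\mathbb E_{\tilde P_0}u_{ij}^2$ is at most $C\gamma^2$ times the $i$th term of this sum. Both $\tilde P_0$ and $\tilde P_\Delta$ are product laws, so
$${\rm KL}(\tilde P_\Delta\|\tilde P_0)\le\sum_i\mathbb E_{\tilde P_0}z_i^2\le C\epsilon^2\Delta^2(\gamma/\Lambda+1/n)\le Cc_*^2.$$
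Pinsker's inequality completes the proof. ∎

### E. Lower Bound in Theorem 2

Take $B=\emptyset$. With interaction, the users' privacy losses are dependent. We therefore fix the transcript and use the randomness that remains in the hidden assignment.

Let $\ell_{ij}^r=\log(w_{ij}^{r+1}/w_{ij}^r)\in[-2\epsilon,2\epsilon]$. Call step $r$ *smooth* at $t$ if, for each $j=1,2$, there are a scalar $m$ and vectors $x,y$ with
$$\ell_{ij}^r=m+x_i+y_i,\qquad\|x\|_1\le C_1\epsilon,\qquad\|y\|_2\le C_1\epsilon/\sqrt{\gamma\Lambda}.$$

**Lemma 5.** *For a suitable absolute constant $C_1$, $P_r(\text{step }r\text{ is not smooth})\le4\delta^{3/4}/\epsilon$.*

*Proof.* Let $F(\mathbf a,t)=\sum_{i:a_i\ne0}\ell^r_{i,a_i}$. Moving a user $i_0$ from room 1 to room 2 changes the log-likelihood by $F+\log(w^{r+1}_{i_02}/w^{r+1}_{i_01})$. By (3), $P_{\mathbf a}(|F|>3\epsilon)\le4\delta/\epsilon$. So, outside a set of transcripts of probability $4\delta^{3/4}/\epsilon$,
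$$\Pr(|F|>3\epsilon\mid t)\le\delta^{1/4}.\tag{7}$$
Fix such a $t$ and a room $j\in\{1,2\}$, and write $\ell_i=\ell_{ij}^r$. All probabilities below are conditional on $t$.

The posterior weight of $\mathbf a$ is proportional to $\prod_iw^r_{i,a_i}$. Swapping two users shows that
$$\Pr(a_i\ne0,a_{i'}=0)\le e^2\Pr(a_i=0,a_{i'}\ne0).$$
Summing over $i'$ gives $\Pr(a_i\ne0)\le C\gamma$.

*Extracting a uniform subset.* This step adapts the blanket decomposition of [17]. Independently call each occupant $i$ of room $j$ *free* with probability $e^{-\epsilon}/w_{ij}^r\ge e^{-2}$. Reveal the non-free occupants of room $j$ and all occupants of the other room of the pair. Let $U$ be the unrevealed users, and let $k'$ be the number of free users.

Every free user contributes the same factor $e^{-\epsilon}$ to the joint weight. Hence, given what was revealed, the free users form a uniform $k'$-subset of $U$. Also $\Pr(k'<k/20)\le e^{-ck}$.

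*Producing independent signs.* Match the users of $U$ in pairs uniformly at random, leaving out at most one. Select each pair independently with probability $\beta=\gamma/10$. From each selected pair, put a random member in $A$ and the other in $A'$. Then $\Pr(|A|>k/20)\le e^{-ck}$.

When $|A|\le k'$, add to both sets the same uniform subset of $U\setminus(A\cup A')$ of size $k'-|A|$. Given $|A|$ and what was revealed, each enlarged set is a uniform $k'$-subset of $U$. Either can therefore serve as the set of free users in (7). Subtracting the two values of $F$ gives
$$\Pr\Big(\Big|\sum_A\ell_i-\sum_{A'}\ell_i\Big|>6\epsilon\Big)\le2\delta^{1/4}+2e^{-ck}\le\tfrac1{10}e^{-c_1\Lambda}$$
for an absolute constant $c_1>0$.

With probability at least $9/10$, the conditional probability of this event given the matching is at most $e^{-c_1\Lambda}$. Given the matching, the difference is a sum of independent symmetric terms, one per pair. Lemma 1 then yields
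$$\sum_{\{i,i'\}}\log\Big(1+\beta\Big(\cosh\frac{c_1\Lambda(\ell_i-\ell_{i'})}{24\epsilon}-1\Big)\Big)\le c_1\Lambda.$$
We have $\log(1+\beta(\cosh v-1))\ge c\min\{\beta v^2,|v|\}$. To see this, use $\cosh v-1\ge v^2/2$ when $\beta v^2\le1$, and $\beta\ge v^{-2}$ otherwise. With $\psi(v)=\min\{\gamma v^2,|v|\}$, it follows that
$$\sum_{\{i,i'\}}\psi\big(\Lambda(\ell_i-\ell_{i'})/\epsilon\big)\le C\Lambda.\tag{8}$$

*Removing the matching.* Let $m$ be a median of the $N$ numbers $\ell_i$, and put $\Psi=\sum_i\psi(\Lambda(\ell_i-m)/\epsilon)$. Each user lies in $U$ with probability at least $1-C\gamma$, and $|U|\ge N-2k$. So with probability at least $1/4$, she is matched to a user weakly on the other side of $m$.

It follows that, with probability at least $1/7$, users matched in this way account for at least $\Psi/8$. Since $1/7+9/10>1$, some matching has this property and also satisfies (8). Hence $\Psi\le C\Lambda$.

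Let $x$ collect the entries $\ell_i-m$ that exceed $\epsilon/(\gamma\Lambda)$ in absolute value, and let $y$ collect the rest. The bound on $\Psi$ gives the two required norm bounds. ∎

Lemma 5 controls each step under its own law $P_r$. We need all steps to be smooth under the single law $\tilde P_0$. Let $\mathcal G_r$ be the event that steps $0,\dots,r-1$ are smooth. We show that $\tilde P_0$ is comparable to $\tilde P_r$ on $\mathcal G_r$, which lets us transfer Lemma 5 one step at a time.

**Adding the steps.** Fix $r$ and $j$, and let $f_i=w_{ij}^r/w_{ij}^0-1$. On $\mathcal G_r$,
$$\log(1+f_i)=M+X_i+Y_i,\qquad\|X\|_1\le C\epsilon\Delta,\qquad\|Y\|_2\le C\epsilon\Delta/\sqrt{\gamma\Lambda}.$$
The left side lies in $[-2\epsilon,2\epsilon]$. Let $M'$ be $M$ clipped to this interval, and put $\bar f=e^{M'}-1$. Then $|f_i-\bar f|\le C(\min\{\epsilon,|X_i|\}+|Y_i|)$, so
$$\sum_i(f_i-\bar f)^2\le CV,\qquad V:=\epsilon^2\Delta+\frac{\epsilon^2\Delta^2}{\gamma\Lambda}.$$

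**Bounding the common shift.** We have $u_{ij}=\pi_if_i$ with $\pi_i\in[\gamma/e,9e\gamma]$, and $|u_{ij}|\le C_2\gamma\epsilon$. Apply Lemma 3 to the $u_{ij}$ under $\tilde P_0$, with $\kappa=\pm1/(2C_2\gamma\epsilon)$. Except with probability $2n^{-2}$,
$$\Big|\sum_i\pi_if_i\Big|\le\frac12\sum_i\pi_i|f_i|+C\gamma\epsilon\log n.$$
Writing $f_i=\bar f+(f_i-\bar f)$ and rearranging gives
$$N|\bar f|\le C\sum_i|f_i-\bar f|+C\epsilon\log n.$$
Thus $N\bar f^2\le CV$, and $\sum_iu_{ij}^2\le C\gamma^2V$. By (4) and (5), on $\mathcal G_r$ and outside an event of $\tilde P_0$-probability $4n^{-2}$,
$$\sum_iz_i^2\le C\big(\gamma^2V+\epsilon^2\Delta^2/n\big)\le Cc_*\le\frac1{410}.$$

**Transferring smoothness.** We have $\log(\tilde P_0/\tilde P_r)\le-\sum z_i+\sum z_i^2$. Since $\gamma$ is small, Lemma 3 applies to the $z_i$ with $\kappa=-40$. It gives
$$\tilde P_0\Big(\mathcal G_r\cap\Big\{\log\frac{\tilde P_0}{\tilde P_r}>\frac1{10}+\frac\tau{40}\Big\}\Big)\le e^{-\tau}+4n^{-2}.\tag{9}$$
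Take $\tau=2\log n$. By (6) and Lemmas 4 and 5,
$$\tilde P_0(\mathcal G_r\setminus\mathcal G_{r+1})\le n^{1/4}\Big(n^{1/4}\,\frac{4\delta^{3/4}}\epsilon+4n^{-2}\Big)+5n^{-2}\le13n^{-5/4}.$$
Summing over $r<\Delta\le n$ gives $\tilde P_0(\mathcal G_\Delta^c)\le13n^{-1/4}$. Finally, (6) and (9) with $r=\Delta$ and $\tau=4$ give
$${\rm TV}(\tilde P_0,\tilde P_\Delta)\le\tfrac15+e^{-4}+4n^{-2}+13n^{-1/4}\le\tfrac14.\qquad∎$$

### F. Proof of Theorem 3

**Upper bound.** Use a single room, with each node's degree in place of the count. The server sets the table entry at grid point 0 to zero, and adds 1 to its final estimate. If $L>1/\epsilon^2$, run Algorithm 2 with $\gamma=1/2$. Otherwise run Algorithm 1 with uniform spacing $\lceil5\sqrt{nL}\rceil$.

Rewiring one node changes every other degree by at most one. The privacy calculations of Section IV-A therefore hold on all graphs and for every value of the coins. All spacings are at most $n/4$, so grid point 0 receives exactly the isolated nodes. The accuracy calculations give squared errors $O(1/\epsilon^4)$ and $O(L/\epsilon^2)$, respectively.

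**Lower bound.** Let $\Delta=\lfloor c_*\min\{\sqrt L/\epsilon,1/\epsilon^2\}\rfloor$. If $\Delta=0$, the claimed bound is a constant and follows from one pair of neighboring cliques. Otherwise, start from a clique of size $\lceil n/2\rceil$ and add $\Delta$ nodes one at a time.

This gives $\Delta$ neighboring pairs of graphs. For each node $i$, consider one more pair: the first graph, and that graph rewired so that $i$ has its final edge list.

For each pair, the least additive term in either closeness inequality, conditional on the coins, has mean at most $\delta$. By Markov's inequality, with probability at least $9/10$ over the coins, all these pairs have $(\epsilon,\delta^{3/5})$-close message laws. Fix such coins.

Let $h_i$ be the Hellinger distance between node $i$'s message laws in the first and last graphs. The extra pairs and (3) give $h_i\le C\epsilon$. Apply Lemma 2 to each step, with $\Lambda=\min\{3L/5,n\}$. Summing gives $h_i\le X_i+Y_i$, where $\|X\|_1\le C\epsilon\Delta$ and $\|Y\|_2\le C\epsilon\Delta/\sqrt\Lambda$. Hence
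$$\sum_ih_i^2\le C\epsilon\|X\|_1+C\|Y\|_2^2\le C\big(\epsilon^2\Delta+\epsilon^2\Delta^2/\Lambda\big)\le Cc_*.$$
Squared Hellinger distance is subadditive over products. So the two transcript laws, including the coins, are within total variation $1/2$. Every estimator then has squared error at least $\Delta^2/16$ on one of the two graphs. ∎
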